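\documentclass[a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,framed}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PCS}{\mathrm{PCS}}
\newcommand{\hb}{{\hat b}}
\newcommand{\hm}{\hat\mu}
\newcommand{\hs}{\hat\sigma}
\newcommand{\stage}[1]{\medskip\noindent\textbf{Stage #1:}}

\begin{document}

\begin{center}
{\Large Polynomial Suboptimality of Myopic and OCBA\\[3pt] Ranking and Selection Procedures}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Ranking and selection (R\&S) uses a simulation budget to find the best of $M$ designs. Sequential procedures are usually justified by showing that, for fixed $M$, their allocations converge to the solution of the large-deviations optimality conditions. We study the budget they need to reach a given probability of correct selection (PCS). It can be polynomially larger than the $M\log M$ needed by equal allocation. For normal samples with a common known variance, the three classical myopic procedures need $M^{5/4}$ samples, up to logarithmic factors, for every target above an explicit threshold. We prove both bounds, and the lower bound holds for every regular pairwise approximation of the objective. Procedures that enforce the optimality conditions directly do worse. They include fully sequential optimal computing budget allocation (OCBA) with known or estimated variances, and no polynomial budget drives their PCS to one. Finally, we give a modified myopic procedure that satisfies the optimality conditions, needs a budget linear in $M$, and at any fixed target is within a constant factor of the clairvoyant static allocation on every instance.
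\end{abstract}

\section{Introduction}

Supply chains, production lines and communication networks are discrete-event dynamic systems whose performance is usually evaluated by stochastic simulation. One replication can be slow, and a study may compare thousands of candidate designs. The number of replications needed to find the best design is then the main cost of the study.

Ranking and selection (R\&S) is the standard model of this task. Each of $M$ designs has an unknown mean. A procedure decides which design to sample next, and selects one design when the budget runs out. It is judged by the probability of correct selection (PCS), or by the expected opportunity cost (EOC), the expected shortfall of the selected mean from the largest one.

Two classes of sequential procedures are in wide use. The first starts from the optimality conditions of Chen et al.\ \cite{chen2000} and Glynn and Juneja \cite{gj}, which describe the best static allocation of a large budget. Its members insert current estimates into these conditions and sample a design that is behind its target. Examples are the sequential forms of optimal computing budget allocation (OCBA) \cite{chenlee,ligao,wuzhou} and the BOLD procedure \cite{bold}. The second class consists of myopic allocation procedures (MAPs), which take the sample that most improves an approximation of PCS or EOC. The classical ones are called APCS-B, APCS-S and AEOC-B \cite{chen1996,he,chick}. Li, Gao and Shi \cite{lgs} argued that these three also converge to the solution of the optimality conditions. They offered this as the explanation of their good performance, and proposed looking for better MAPs among other approximations.

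Convergence of the allocation concerns a fixed $M$ and an infinite budget. It does not answer the question on which procedures are compared in practice, for example in Tables 1 and 2 of \cite{lgs}: what budget is needed to reach a PCS such as 94\%? When the best design leads by a fixed margin, equal allocation needs order $M\log M$ samples. No static allocation has a better worst-case order, and every procedure needs at least order $M$ \cite{hjz}. OCBA has accordingly been placed in the $M\log M$ class \cite{hjz,lfh}. That analysis concerns the static allocation. For the sequential procedures themselves we know only of numerical evidence \cite{lfh}.

We show that both classes are polynomially worse than equal allocation, and that the loss can be avoided.
\begin{itemize}
\item With known variance, the three MAPs need $M^{5/4+o(1)}$ samples for every target PCS above a threshold $p_0$, and $M^{1+o(1)}$ below it. The upper bound holds for all configurations with the given margin. The lower bound holds for every regular pairwise approximation, so a new approximation of this kind cannot remove it.
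\item Procedures that enforce the optimality conditions need at least $M^{a}$ samples, where $a$ grows without bound as the target approaches one. With ten initial samples, known variance and a margin of a tenth of a standard deviation, a PCS of 95\% takes more than $M^5$ samples for large $M$. A polynomial loss remains when all means are distinct.
\item A MAP that samples a non-leading design in every round satisfies the optimality conditions and needs only $O(M)$ samples. At a fixed target, it needs at most a constant times the budget of the best static allocation chosen with knowledge of the means.
\end{itemize}

Two streams of literature are closest to this work. The first examines sequential procedures for fixed $M$ and a growing budget. Wu and Zhou \cite{wuzhou} showed that OCBA with estimated variances has subexponential error. Li and Wan \cite{liwan} extended this to all consistent procedures that attain the optimal ratios, and also to known variances with tied inferior means. The idea that tied inferior designs can starve the best one also appears in Komiyama \cite{komiyama}. These results concern vanishing error probabilities, whereas ours concern a fixed one. The second stream treats many designs or moderate confidence. Linear budgets are attained by elimination \cite{evendar,hjz} and by greedy sampling after an exploration phase \cite{lfh}, and sharp instance-wise bounds are now known for fixed confidence \cite{akl}. Simchowitz et al.\ \cite{sjr} showed that asymptotic theory misses terms that matter at moderate confidence. We borrow from Li, Fan and Hong \cite{lfh} the view of sampling costs as boundary-crossing times, and $p_0$ is the limiting PCS that they found for greedy sampling.

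Section 2 sets up the model and the procedures. Section 3 states and explains the results, and Section 4 concludes. The proofs are in the appendix.

\section{Preliminaries}

\subsection{Optimality Conditions}

Samples are independent and normal. Design $i$ has mean $\mu_i$, where $\mu_1>\mu_2\ge\dots\ge\mu_M$, and $\Delta_i=\mu_1-\mu_i$. All designs have the same variance, which we scale to $\sigma_i^2=1$. The first $t$ samples of design $i$ have sample mean $\hm_i(t)=\mu_i+S_i(t)/t$ and sample standard deviation $\hs_i(t)$, where the $S_i$ are independent standard normal random walks. We write $\phi$ and $\Phi$ for the standard normal density and distribution function.

The static proportions $\alpha_i$ that maximize the decay rate of the error satisfy \cite{gj}
\begin{equation}\label{opt}
\frac{\alpha_1^2}{\sigma_1^2}=\sum_{i\ne1}\frac{\alpha_i^2}{\sigma_i^2},\qquad
\frac{\Delta_i^2}{\sigma_i^2/\alpha_i+\sigma_1^2/\alpha_1}\ \text{ is the same for all } i\neq 1 .
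\end{equation}
The version in \cite{chen2000} drops the term $\sigma_1^2/\alpha_1$. We call the first equation the \emph{balance equation}.

A sequential procedure starts with $N_0$ samples per design. At any later time, $N_i$ is the number of samples of design $i$, $\hm_i=\hm_i(N_i)$, and $n=\sum_iN_i$. The design $\hb$ with the largest sample mean is the \emph{leader}, its sample mean $\ell$ is the \emph{level}, and the other designs are \emph{challengers}. For a challenger put
\[
x_i=\ell-\hm_i,\qquad s_i=1/N_i+1/N_\hb,\qquad d_i=x_i/\sqrt{s_i},\qquad m_i=\min(N_i,N_\hb).
\]
Ties are broken at random. Unless stated otherwise, the leader is selected at the end. We write $\PCS_n$ for the PCS with budget $n\ge MN_0$.

For a margin $\delta>0$, the \emph{required budget} $N(p)$ is the least $N$ such that $\PCS_n\ge p$ for all $n\ge N$ and all configurations with $\Delta_2\ge\delta$. Equal allocation has $N(p)=O(M\log M)$ by a union bound. In the \emph{slippage configuration}, $\mu_1=\delta$ and all other means are zero. There EOC equals $\delta(1-\PCS_n)$, so our lower bounds also apply to EOC.

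\subsection{Algorithm Description}

\noindent\textbf{Myopic procedures.} A pairwise MAP approximates the loss by $\sum_{i\ne\hb}L(x_i,s_i)$. It samples the design whose count, when raised by one with the estimates held fixed, lowers this sum most. With $k=\partial L/\partial s$ and $h(t)=1/(t(t+1))$, the \emph{gains} to be compared are
\begin{equation}\label{gain}
G_i=\int_{s_i-h(N_i)}^{s_i}k(x_i,s)\,ds\quad(i\ne\hb),\qquad
G_\hb=\sum_{i\ne\hb}\int_{s_i-h(N_\hb)}^{s_i}k(x_i,s)\,ds .
\end{equation}
With known variance and $d=x/\sqrt s$, the three classical MAPs are
\[
\begin{array}{lll}
\text{APCS-B:}&L=\Phi(-d),&k=d\phi(d)/(2s),\\
\text{APCS-S:}&L=-\log\Phi(d),&k=d\phi(d)/(2s\Phi(d)),\\
\text{AEOC-B:}&L=\sqrt s\,[\phi(d)-d\Phi(-d)],&k=\phi(d)/(2\sqrt s).
\end{array}
\]
The \emph{Student forms} in \cite{chick,lgs} use $s_i=\hs_i^2/N_i+\hs_\hb^2/N_\hb$ and replace the normal law by a $t$ law with Welch's degrees of freedom,
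\[
\nu_i=s_i^2\Big/\Big(\frac{\hs_i^4}{N_i^2(N_i-1)}+\frac{\hs_\hb^4}{N_\hb^2(N_\hb-1)}\Big).
\]
Their gains account for the change in both $s_i$ and $\nu_i$.

Call a pairwise MAP \emph{regular} if $k$ is continuous and positive on $(0,\infty)^2$, and for every $\eta>0$ there is $r\ge1$ such that
\begin{equation}\label{reg}
k(x,s)\le r\,k(x',s')\quad\text{if } x,x'\ge\eta,\ \ s,s'\in[\eta,2],\ \ \max(|x-x'|,\,s-s')\le(1+x)^{-r}.
\end{equation}
The three classical MAPs are regular, because for $r\ge2$ these restrictions bound $x'^2/s'-x^2/s$ from above. So are the MAPs based on the Chernoff bound $e^{-d^2/2}$ and the Cantelli bound $1/(1+d^2)$.

\medskip\noindent\textbf{Procedures built on the optimality conditions.} Here $\hs_i$ denotes either the true or the current sample standard deviation. A procedure \emph{enforces the optimality conditions} if, whenever it samples a challenger $j$, there is a positive vector $y$ with $y_j=N_j$ such that
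\begin{align}
&y_\hb^2/\hs_\hb^2\ge\textstyle\sum_{i\ne\hb}y_i^2/\hs_i^2,\label{ea}\\
&x_i^2y_i/\hs_i^2\ge D^2:=x_j^2\big/(\hs_j^2/y_j+\hs_\hb^2/y_\hb)\quad\text{for all }i\ne\hb,\label{eb}\\
&y_i\le\max(N_i,N_j)\quad\text{for all }i.\label{ec}
\end{align}
This covers the following rules. In the last two, $w$ is the solution of either version of \eqref{opt} at the current estimates, and $y=(N_j/w_j)w$ satisfies \eqref{ea} and \eqref{eb}.
\begin{itemize}
\item OCBA-2 \cite{ligao} and BOLD \cite{bold} sample the leader if its count is below the value given by the balance equation. Otherwise they sample the challenger with the smallest standardized difference. Take $y_i=N_i$.
\item OCBA-D \cite{wuzhou} maximizes $w_i/N_i$, so $y_i\le N_i$.
\item OCBA-1, the ``most starving'' rule \cite{chenlee,ligao}, maximizes $(n+1)w_i-N_i$. The maximum is positive. Hence $w_i\ge w_j$ gives $N_i\ge N_j+(n+1)(w_i-w_j)\ge y_i$, while $w_i<w_j$ gives $y_i<N_j$.
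\end{itemize}

\noindent\textbf{A modified myopic procedure.} When $N_i\le N_\hb$, the AEOC-B gain per unit of $N_i$ is within a constant factor of $N_i^{-3/2}\phi(d_i)$. This suggests the index $J_i=d_i^2+3\log N_i$.

\begin{framed}
\noindent\textbf{Paired Procedure}
\begin{itemize}
\item[1:] Take one sample from each design.
\item[2:] \textbf{WHILE} budget remains, \textbf{DO} one round:
\item[3:] Find the leader $\hb$ and the challenger $j$ with the smallest $J_j$.
\item[4:] If $N_\hb^2<\sum_{i\ne\hb}N_i^2$, sample both $j$ and $\hb$. Otherwise sample $j$ only.
\item[5:] \textbf{END WHILE}
\item[6:] Select the design that was the leader in the most rounds.
\end{itemize}
\end{framed}

\begin{remark}
The balance test is taken from \cite{mcei,bold}. Logarithmic penalties in the challenger's index appear in \cite{jourdan}, and the two are combined in \cite{anchor}. The feature that matters here is that the test never postpones the challenger. \hfill$\square$
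\end{remark}

\section{Analysis of the Procedures}

The exponents come from two boundary-crossing problems, one with a linear boundary and one with a square-root boundary. For $z>0$ let
\[
\beta(z)=\inf\Big\{\tfrac12\textstyle\int\psi'^2\phi\ :\ \int\psi^2\phi=1,\ \psi=0\text{ on }(-\infty,-z]\Big\}.
\]
The trial function $(x+z)^+$ gives $\beta(z)\le1/(2+2z^2)$. Lemma \ref{lem} collects the estimates we need. Parts (i)--(iii) are classical in substance, and (iii) goes back to \cite{breiman,uchiyama}. Appendix \ref{a1} gives short proofs.

\begin{lemma}\label{lem}
Let $B$ be a standard Brownian motion and $S$ its restriction to the positive integers. There are universal $c,C>0$, and $c_z>0$ depending only on $z$, such that the following hold.
\begin{itemize}
\item[(i)] $\PP(B(t)\ge t/\sqrt A\text{ for all }t\in[1,A])\ge c/\sqrt A$ for $A\ge1$.
\item[(ii)] For an integer $T\ge1$ and $u\in(0,1]$, the time $\theta=\min\{t\ge T:S(t)<ut\}$ satisfies $\PP(\theta>m)\le C\sqrt{T/m}$ and $\EE\theta\le T+C\sqrt T/u$.
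\item[(iii)] $\PP(B(t)>-z\sqrt t\text{ for all }t\in[1,A])\ge c_zA^{-\beta(z)}$ for $A\ge1$.
\item[(iv)] For $u>0$, $V(u)=\sup\{te^{5S(t)^2/(12t)}:|S(t)|\ge ut\}$ satisfies $\EE V(u)\le C/u^2$, with $\sup\emptyset=0$.
\end{itemize}
\end{lemma}

We begin with the MAPs. Let
\[
p_0=\PP\big(\delta+S(t)/t>0\text{ for all }t\ge N_0\big).
\]
This is at most $\Phi(\delta\sqrt{N_0})$, and it tends to zero with $\delta$.

\begin{theorem}\label{map}
Fix $\delta>0$ and $N_0\ge1$, let the variance be known, and let $M\to\infty$.
\begin{itemize}
\item[(i)] In the slippage configuration, every regular pairwise MAP has $\limsup\PCS_n\le p_0$ whenever $n=o(M^{5/4}/\sqrt{\log M})$.
\item[(ii)] The APCS-B, APCS-S and AEOC-B Procedures have $N(p)=O(M^{5/4}\log M)$ for every $p<1$, and $N(p)=O(M\log^3M)$ for every $p<p_0$.
\end{itemize}
Hence, for these three procedures, $\log N(p)/\log M$ tends to $1$ if $p<p_0$ and to $5/4$ if $p_0<p<1$.
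\end{theorem}

The proof is in Appendix \ref{a2}, and the idea is as follows. The leader's gain is a sum of $M-1$ terms, so the leader keeps priority until it has about $\sqrt M$ samples. Until then the MAP behaves like greedy sampling, and a best design whose sample mean has turned negative is ignored. An inferior design can lead with $\sqrt M$ samples only when the level is about $M^{-1/4}$. Bringing all designs below a level $\ell$ costs about $M/\ell$ samples, which gives $M^{5/4}$.

The lower bound carries over to the Student forms when the initial sample size is at least polylogarithmic. The proof is in Appendix \ref{a3}.

\begin{theorem}\label{student}
Let $\log^4M\le N_0\le M$, and take the slippage configuration with $\delta=\delta_0/\sqrt{N_0}$ for a fixed $\delta_0>0$. The Student forms of the three MAPs have $\limsup\PCS_n\le\Phi(\delta_0)$ whenever $n=o(N_0M^{5/4}/\sqrt{\log M})$.
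\end{theorem}

In this setting equal allocation has $\PCS_n\to1$ with $O(N_0M\log M)$ samples.

\begin{remark}
We do not use the convergence theorem of \cite{lgs}. Its proof replaces the $t$ density by the normal density at points whose square is comparable to the degrees of freedom, a step that pointwise convergence does not justify. \hfill$\square$
\end{remark}

One might expect that following the optimality conditions exactly would do better than a myopic heuristic. The next theorem shows the opposite. To allow distinct means, say that a sequence of configurations has \emph{exponent} $\gamma\ge0$ if $\mu_1=\delta$, all other means lie in $[-1,0]$, and for some $c_0>0$ at least $c_0Mx^\gamma$ of them lie in $[-x,0]$, for every $x\in(0,1]$. Slippage has $\gamma=0$, and equally spaced inferior means have $\gamma=1$.

\begin{theorem}\label{ocba}
Fix $\delta>0$, $z>0$ and $N_0$, with $N_0\ge4$ if variances are estimated. Consider configurations of exponent $\gamma$ and any procedure that enforces the optimality conditions. If $n\le M^a$ with a fixed $a<2/(\gamma+2\beta(z))$, then
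\[
\limsup_{M\to\infty}\PCS_n\le\PP\big(\sqrt{N_0}\,\hm_1(N_0)\ge-z\hs_1(N_0)\big)<1 .
\]
With known variance the bound is $\Phi(z+\delta\sqrt{N_0})$. In particular, in the slippage configuration no budget polynomial in $M$ gives $\PCS_n\to1$.
\end{theorem}

For $N_0=10$, $\delta=0.1$ and $z=1.3$, the known-variance bound is $0.947$, while $1/\beta(z)\ge5.38$. This is the example in the introduction. With equally spaced inferior means, the admissible $a$ exceed one for every $z$ and approach two as $z$ grows.

The proof is in Appendix \ref{a4}. Suppose the best design starts more than $z$ standard errors below zero. It is sampled again only after every other challenger is about as many standard errors below the level. In the slippage configuration, about $Mn^{-\beta(z)}$ inferior designs stay above the boundary $-z\sqrt t$ for $n$ steps. Each of these needs about $\ell^{-2}$ samples to be separated from the leader. The balance equation then demands far more than $\ell^{-2}\log M$ samples from the leader, and no inferior design stays at level $\ell$ for that long.

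Both failures come from the order in which samples are taken, and neither is forced by the limiting allocation. Put
\[
H_*=\sum_{i\ge2}\Delta_i^{-2}\big(1+\log(\Delta_i/\Delta_2)\big)\le M/\Delta_2^2 .
\]
Let $N^{\rm st}$ be the least budget with which some static allocation $N_i\ge1$, chosen with knowledge of the means and followed by selection of the largest sample mean, reaches a PCS of $3/4$.

\begin{theorem}\label{paired}
Let the variance be known. The Paired Procedure has the following properties for every $M\ge2$ and every configuration with a unique best design.
\begin{itemize}
\item[(i)] For each $p<1$ there is $C_p$, depending only on $p$, such that $\PCS_n\ge p$ for all $n\ge C_p(M+H_*)$. In particular, $N(p)\le C_pM(1+\delta^{-2})$.
\item[(ii)] $M+H_*\le CN^{\rm st}$ for a universal $C$. So a budget of $CC_pN^{\rm st}$ suffices.
\item[(iii)] Almost surely, the proportions $N_i/n$ converge to the solution of \eqref{opt}.
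\end{itemize}
\end{theorem}

The proof, in Appendix \ref{a5}, counts the rounds in which the leader is wrong. Nearly every such round takes a sample from a design that has not yet used up a quota, and the quotas add up to a multiple of $H_*$.

\section{Conclusions and Discussion}

Convergence to the optimality conditions does not control the budget needed for a reliable selection. Among procedures with the limit \eqref{opt}, that budget can be linear in $M$ or can exceed any given power of $M$. The classical MAPs lie in between, at $M^{5/4}$. In the slippage configuration with many designs and a high target, they are therefore polynomially better than sequential OCBA and polynomially worse than equal allocation. Changing the pairwise approximation does not help, but sampling a challenger in every round does.

The results have limits. The lower bounds are asymptotic in $M$, and we have run no experiments to locate the sizes at which equal allocation takes over. Theorem \ref{map} leaves a factor $\log^{3/2}M$ between its bounds. Theorem \ref{ocba} has no matching upper bound, and it does not cover versions of OCBA that top up many designs at once. The Student forms of the MAPs with a fixed $N_0$ are not covered. The upper bounds assume a common known variance.

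\begin{thebibliography}{99}
\bibitem{akl} P. M. Aronow, N. Kallus and P. Lopatto. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529, 2026.
\bibitem{anchor} A. Bandyopadhyay, S. Juneja and S. Agrawal. Optimal top-two method for best arm identification and fluid analysis. \emph{NeurIPS}, 2024.
\bibitem{breiman} L. Breiman. First exit times from a square root boundary. \emph{Proc.\ Fifth Berkeley Symposium}, 1967.
\bibitem{chen1996} C.-H. Chen. A lower bound for the correct subset-selection probability and its application to discrete-event system simulations. \emph{IEEE Trans.\ Automatic Control} 41, 1996.
\bibitem{chenlee} C.-H. Chen and L. H. Lee. \emph{Stochastic Simulation Optimization: An Optimal Computing Budget Allocation}. World Scientific, 2011.
\bibitem{chen2000} C.-H. Chen, J. Lin, E. Y\"ucesan and S. E. Chick. Simulation budget allocation for further enhancing the efficiency of ordinal optimization. \emph{Discrete Event Dynamic Systems} 10, 2000.
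\bibitem{mcei} Y. Chen and I. O. Ryzhov. Complete expected improvement converges to an optimal budget allocation. \emph{Advances in Applied Probability} 51, 2019.
\bibitem{bold} Y. Chen and I. O. Ryzhov. Balancing optimal large deviations in sequential selection. \emph{Management Science} 69, 2023.
\bibitem{chick} S. E. Chick, J. Branke and C. Schmidt. Sequential sampling to myopically maximize the expected value of information. \emph{INFORMS J. Computing} 22, 2010.
\bibitem{evendar} E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. \emph{JMLR} 7, 2006.
\bibitem{gj} P. Glynn and S. Juneja. A large deviations perspective on ordinal optimization. \emph{Winter Simulation Conference}, 2004.
\bibitem{he} D. He, S. E. Chick and C.-H. Chen. Opportunity cost and OCBA selection procedures in ordinal optimization for a fixed number of alternative systems. \emph{IEEE Trans.\ Systems, Man, and Cybernetics C} 37, 2007.
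\bibitem{hjz} L. J. Hong, G. Jiang and Y. Zhong. Solving large-scale fixed-budget ranking and selection problems. \emph{INFORMS J. Computing} 34, 2022.
\bibitem{jourdan} M. Jourdan, R. Degenne, D. Baudry, R. de Heide and E. Kaufmann. Top two algorithms revisited. \emph{NeurIPS}, 2022.
\bibitem{komiyama} J. Komiyama. Suboptimal performance of the Bayes optimal algorithm in frequentist best arm identification. arXiv:2202.05193, 2022.
\bibitem{ligao} Y. Li and S. Gao. Convergence rate analysis for optimal computing budget allocation algorithms. arXiv:2211.14722, 2022.
\bibitem{lgs} Y. Li, S. Gao and Z. Shi. Asymptotic optimality of myopic ranking and selection procedures. arXiv:2211.14723, 2022.
\bibitem{lfh} Z. Li, W. Fan and L. J. Hong. The (surprising) sample optimality of greedy procedures for large-scale ranking and selection. arXiv:2303.02951, 2023.
\bibitem{liwan} Z. Li and Y. Wan. Large deviations in ranking and selection: limits and value of targeting rate-optimal sample allocations. arXiv:2611.41669, 2026.
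\bibitem{sjr} M. Simchowitz, K. Jamieson and B. Recht. The simulator: understanding adaptive sampling in the moderate-confidence regime. \emph{COLT}, 2017.
\bibitem{uchiyama} K. Uchiyama. Brownian first exit from and sojourn over one sided moving boundary and application. \emph{Z. Wahrscheinlichkeitstheorie verw.\ Gebiete} 54, 1980.
\bibitem{wuzhou} D. Wu and E. Zhou. Analyzing and provably improving fixed budget ranking and selection algorithms. arXiv:1811.12183, 2018.
\end{thebibliography}

\appendix
\renewcommand\thesection{A.\arabic{section}}
\setcounter{equation}{0}
\renewcommand\theequation{A.\arabic{equation}}

\section{Proof of Lemma \ref{lem}}\label{a1}

(i) Put $u=A^{-1/2}$. It suffices that $B(1)\ge2$ and that $B(1+t)-B(1)-ut>-1$ for $t\le A$. These events are independent, and by the reflection formula the second has probability $\Phi(u-1)-e^{2u}\Phi(-u-1)$. This function is positive on $(0,1]$, vanishes at zero, and has derivative $2(\phi(1)-\Phi(-1))>0$ there. So it is at least $cu$.

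(ii) By Sparre Andersen's theorem, $\PP(S\ge0\text{ on }[1,m])=\binom{2m}{m}4^{-m}$, which is of order $m^{-1/2}$. Harris's inequality says that increasing events of independent variables are positively correlated. For $m\ge T$ it gives
\[
\PP(\theta>m)\le\PP(S\ge0\text{ on }[T,m])\le\frac{\PP(S\ge0\text{ on }[1,m])}{\PP(S\ge0\text{ on }[1,T])}\le C\sqrt{T/m}.
\]
Wald's identity gives $u\EE\theta=\EE[u\theta-S(\theta)]$. The event $\theta=T$ contributes at most $uT+\sqrt T$. On $\theta>T$, the quantity is the overshoot of an $\mathcal N(u,1)$ step over a nonnegative barrier, and its conditional mean is bounded.

(iii) The process $e^{-v/2}B(e^v)$ is a stationary Ornstein--Uhlenbeck process. When it is killed at $-z$, its semigroup $P_v$ is self-adjoint on $L^2(\phi)$, with principal eigenvalue $e^{-\beta(z)v}$ and a positive normalized eigenfunction $\psi$. The probability in question is $\langle1,P_{\log A}1\rangle\ge\langle1,\psi\rangle^2A^{-\beta(z)}$.

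(iv) Split time into blocks $[a,1.1a]$ with $a=1,1.1,1.1^2,\dots$. The variable $Y=\max_{t\le1.1a}|B(t)|/\sqrt{1.1a}$ satisfies $\PP(Y\ge y)\le2e^{-y^2/2}$. The supremum over the block is at most $1.1a\,e^{11Y^2/24}\mathbf 1\{Y^2\ge u^2a/1.1\}$, whose mean is at most $Cae^{-u^2a/27}$. Summing over blocks gives $C/u^2$. \hfill$\square$

\section{Proof of Theorem \ref{map}}\label{a2}

Write $\Lambda=\log M$. In Appendices \ref{a2}--\ref{a4}, $M$ is large and ``w.h.p.'' means with probability tending to one. The constants $c,C>0$ may depend on the fixed parameters, but not on $M$ or $n$. By a union bound, w.h.p.
\begin{equation}\label{env}
|S_i(t)|\le C\sqrt{t\log(Mt)}\qquad\text{for all }i\text{ and }t,
\end{equation}
and we work on this event.

\stage{1} Prove part (i). Fix $\epsilon>0$ and let $\tau_i=\min\{t\ge N_0:\hm_i(t)\le0\}$. For an integer $T\ge N_0$ and $0<\eta\le1/(T+1)$, put
\[
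I=[-1/\eta,-\eta],\qquad \mathcal C=\{i:\tau_i\le T,\ \hm_i(\tau_i)\in I\}.
\]
Choose $T$ and $\eta$ so that $\PP(1\notin\mathcal C)\le p_0+\epsilon$.

\stage{1(i)} Bound the level from below. Let $\ell_0=c_1M/n$, with $c_1$ small. Since $M\ell_0\to\infty$, Lemma \ref{lem}(i) shows that w.h.p.\ at least $cM\ell_0$ inferior designs have $\hm_i(t)\ge\ell_0$ for all $t\le\ell_0^{-2}$. Here $c$ does not depend on $c_1$. The level can fall below $\ell_0$ only after each of them has more than $\ell_0^{-2}$ samples, and this takes $cM/\ell_0>n$ samples. So $\ell\ge\ell_0$ throughout. Also $\ell\le C\sqrt\Lambda$ by \eqref{env}.

\stage{1(ii)} Show that w.h.p., if $1\in\mathcal C$, no $j\in\mathcal C$ receives more than $\tau_j$ samples. By the Dvoretzky--Kiefer--Wolfowitz inequality, w.h.p.\ every subinterval of $I$ of length $w\ge M^{-1/4}$ contains at least $cMw$ of the initial means $\hm_i(N_0)$. These designs belong to $\mathcal C$ and have $\tau_i=N_0$.

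Consider the first time that some $j\in\mathcal C$ with $N_j=\tau_j$ is sampled. It is a challenger, since $\ell>0$, and $\eta\le x_j\le\ell+1/\eta$. Take $r$ from \eqref{reg} and put $w=(1+x_j)^{-r}$. At least $cMw$ challengers $i\in\mathcal C$ have $N_i=N_0$ and $|x_i-x_j|\le w$. They satisfy $x_i\ge\eta$ and $s_i\ge s_j$. So \eqref{reg} gives $k(x_j,s)\le rk(x_i,s')$ for all $s\in[s_j-h(N_j),s_j]$ and $s'\in[s_i-wh(N_\hb),s_i]$. By \eqref{gain},
\[
G_\hb\ge cMw^2N_\hb^{-2}G_j .
\]
Moreover $N_\hb\le C\Lambda/\ell^2$. For an inferior leader this follows from \eqref{env}. If design 1 leads, it follows from $N_1\le T$ and $\ell\le C\sqrt\Lambda$. Therefore
\[
G_\hb/G_j\ge cM\ell^4(1+\ell)^{-2r}\Lambda^{-2}.
\]
For $\ell\le1$ this is at least $cM^5/(n^4\Lambda^2)$, and for $\ell>1$ it is at least $cM\Lambda^{-r-2}$. Both tend to infinity, so $j$ is not sampled, a contradiction.

\stage{1(iii)} Conclude. We have shown that
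\[
\PCS_n\le p_0+\epsilon+\PP(\hb=1,\ N_1\le T)+o(1).
\]
If all means were zero, the last event would have probability at most $1/M$ by symmetry. The event involves only the first $T$ samples of design 1, and their likelihood ratio has second moment $e^{T\delta^2}$. By the Cauchy--Schwarz inequality, its probability is at most $e^{T\delta^2/2}M^{-1/2}$. Letting $\epsilon\to0$ proves part (i).

\stage{2} For the three MAPs, show that design 1 receives enough samples within a budget of $O(M^{5/4}\Lambda)$. All estimates from here on are uniform over configurations with $\Delta_2\ge\delta$.

\stage{2(i)} Bound the gains. The integrals in \eqref{gain} for design $i$ range over $s\in[1/(2m_i),2/m_i]$. On this range the formulas for $k$ give
\begin{equation}\label{kb}
c\min(x,1)e^{-x^2m_i}\le k(x,s)\le Cm_ie^{-x^2m_i/8},\qquad k(x,s)\le C(m_i^{1/2}+xm_i^{3/2}).
\end{equation}
Hence $G_i\le C/N_i$ for challengers, and $G_\hb\le CM/N_\hb$. Also, \emph{a challenger $j$ is sampled only if $N_j\le N_\hb$}. Otherwise the $j$-th term of $G_\hb$ already exceeds $G_j$.

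\stage{2(ii)} Fix a good event. Given $\epsilon>0$, choose in turn $K$, $t_1$, $\eta\le\min(\delta/4,1)$, $t_2$ and $\eta'\le\eta$ so that the following hold with probability at least $1-\epsilon$:
\begin{itemize}
\item $|S_1(t)|\le Kt$ and $|S_2(t)|\le Kt$ for all $t$;
\item $|S_1(t)|\le\delta t/4$ for $t\ge t_1$, and $|\hm_1(t)-\mu_2|\ge4\eta$ for $t<t_1$;
\item $|S_2(t)|\le\eta t$ for $t\ge t_2$, and $|\hm_1(t)-\hm_2(t')|\ge2\eta'$ for $t<t_1$ and $t'<t_2$.
\end{itemize}
The separations are possible because only finitely many variables with bounded densities are involved. By \eqref{env} there is an integer $T$ of order $\Lambda$ such that $|\hm_i(t)-\mu_i|\le\eta$ for all $i$ and all $t\ge T$. We also have, w.h.p.,
\begin{equation}\label{step}
|\hm_i(t)-\hm_i(t-1)|\le C\sqrt\Lambda/t\qquad\text{for all }i\text{ and }2\le t\le M^2 .
\end{equation}
Call the period during which $N_1<t_1$ the \emph{search}.

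\stage{2(iii)} Show that during the search, if $N_\hb\ge T$, some gain is at least a constant $\lambda>0$. In this case $\hb\ne1$ and $\ell\le\mu_2+\eta$, so $x_1\le K+1$. If $x_1\ge\eta'$, then \eqref{kb} bounds $G_1$ from below. If $x_1<\eta'$, then $\hm_1\le\mu_2+\eta$ forces $\hm_1\le\mu_2-4\eta$, and so $\hm_2\le\ell<\mu_2-3\eta$. Thus $N_2<t_2$, design 2 is a challenger, and $\eta'\le x_2\le K+1$. Now \eqref{kb} bounds $G_2$ from below.

Together with Stage 2(i), this has two consequences during the search. A design with at least $T$ samples is sampled only as the leader, because $C/T<\lambda$. And no design receives more than $CM$ samples.

\stage{2(iv)} Show that the level stays high during the search. Let $A=K_1\sqrt M\Lambda$, with the constant $K_1$ chosen below. Put $u=A^{-1/2}$ and $q=\lceil K_2\sqrt A\rceil$. By Lemma \ref{lem}(i), for a suitable $K_2=K_2(\epsilon)$, with probability at least $1-\epsilon$ some $j\in\{2,\dots,q\}$ has
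\[
\hm_j(t)\ge\mu_j+u\qquad\text{for all }t\le A .
\]
For $i>q$ let $\theta_i=\min\{t\ge T:S_i(t)<ut/2\}$. By Lemma \ref{lem}(ii) and Markov's inequality, with probability at least $1-\epsilon$,
\begin{equation}\label{sums}
\sum_{i>q}\theta_i\le CM\sqrt{\Lambda A},\qquad \sum_{i>q}\sqrt{\min(\theta_i,M^2)}\le CM\Lambda^{3/2},
\end{equation}
where $C$ does not depend on $K_1$. As long as the level has stayed at or above $\mu_j+u/2$, we have $N_i\le\theta_i$ for all $i>q$. Indeed, at count $\theta_i$ design $i$ is below the level, so it is not sampled.

We claim that the level stays at or above $\mu_j+u/2$ throughout the search. Consider the first time, if any, that it falls below $\mu_j+u$. Then $N_j>A$. The last sample of $j$ was taken when $j$ was the leader, so \eqref{step} gives $\hm_j\ge\mu_j+u/2$. It therefore suffices to show that $j$ is not sampled again during the search.

Suppose it is, and consider the first such time. Then $j$ is the leader, and the level $\hm_j$ is no higher than any earlier level. Every other design $i$ with $N_i>T$ was the leader when it was last sampled, so $x_i\le C\sqrt\Lambda/N_i$ by \eqref{step}. By \eqref{kb}, $k(x_i,s)\le C\sqrt{\Lambda N_i}$ for these designs, and $k(x_i,s)\le CT$ for the rest. Using \eqref{sums},
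\[
G_j\le\frac{C}{A^2}\Big(MT+\sqrt\Lambda\,\big(q\sqrt M+M\Lambda^{3/2}\big)\Big)\le\frac{C}{K_1^2}.
\]
For large $K_1$ this is below $\lambda$, which contradicts Stage 2(iii). The claim follows.

The search therefore ends within $CqM+\sum_{i>q}\theta_i=O(M^{5/4}\Lambda)$ samples. From then on, $\hm_1\ge\mu_1-\delta/4\ge\mu_2+2\eta$.

\stage{3} Suppose that $\hm_1\ge\mu_2+2\eta$ from some time $n_0\le M^2/2$ on. We show that w.h.p., after $O(M\Lambda^3)$ further samples, design 1 leads forever.

An inferior design with $N_i\ge T$ now has $x_i\ge\eta$. Call an inferior design \emph{open} if $N_i<T$ and $\Delta_i\le C\sqrt\Lambda$. By \eqref{env}, with $C$ large enough, only open designs can be wrong leaders. A design that is not open never becomes open, so it suffices to count the samples taken while some design $i$ is open. By a union bound, w.h.p.\ $|\hm_1(t)-\hm_{i}(t')|\ge M^{-4}$ for all $i\ne1$, $t\le M^2$ and $t'<T$.

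If the leader is wrong, Stage 2(i) shows that the sampled design has fewer than $T$ samples. This happens at most $MT$ times.

If design 1 leads, then $M^{-4}\le x_i\le C\sqrt\Lambda$, so $G_i\ge e^{-C\Lambda^2}$ by \eqref{kb}. A challenger $j$ with $\Lambda^3\le N_j\le N_1$ has $G_j\le Ce^{-c\Lambda^3}<G_i$. So challengers are sampled at most $M\Lambda^3$ times.

It remains to show that design 1 is not sampled as the leader once $N_1\ge M$. The terms of $G_1$ with $x_j^2m_j\ge\Lambda^3$ add up to at most $CMe^{-c\Lambda^3}$. For any other $j$ we have $N_j\le C\Lambda^3$, and $k(x_j,\cdot)$ varies by a bounded factor on $[s_j-\Lambda^{-7},s_j]$. Since $h(N_1)\le M^{-2}\le\Lambda^{-7}\le h(N_j)$, the $j$-th term of $G_1$ is at most $CM^{-2}\Lambda^7G_j$. Hence $G_1<\max_{j\ne1}G_j$, as required.

Stages 2 and 3 give the first bound in part (ii). For the second, note that $\PP(\hm_1(t)\ge\mu_2+2\eta\text{ for all }t\ge N_0)$ exceeds any given $p<p_0$ when $\eta$ is small. On this event Stage 3 applies from the start. \hfill$\square$

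\section{Proof of Theorem \ref{student}}\label{a3}

Let $I=[-1/\eta,-\eta]$ with $\eta\le1/2$, let $\mathcal C=\{i:\sqrt{N_0}\hm_i(N_0)\in I\}$, and write $\tilde\ell=\sqrt{N_0}\,\ell$. As $\eta\to0$, $\PP(1\in\mathcal C)\to1-\Phi(\delta_0)$. By Brownian scaling, Stage 1(i) of Appendix \ref{a2} gives, w.h.p., $cMN_0/n\le\tilde\ell\le C\sqrt\Lambda$ throughout. It suffices to show that w.h.p., if $1\in\mathcal C$, no member of $\mathcal C$ is sampled again.

Consider the first time that some $j\in\mathcal C$ is sampled. By \eqref{env}, $N_\hb\le CN_0\Lambda/\tilde\ell^2$ and $d_i\le C\sqrt\Lambda$ for all challengers. By chi-squared tail bounds, w.h.p.\ all sample variances are $1+O(\Lambda^{-3/2})$.

\stage{1} Compare the Student gains with the normal ones. Let $\phi_\nu$ be the $t$ density and $L_\nu(x,s)$ the Student pair loss. Here $\nu\ge N_0-1\ge\Lambda^4-1$ and $d\le C\sqrt\Lambda$. Direct differentiation gives $|\partial_\nu\log\phi_\nu(y)|\le C(1+y^4)/\nu^2$ for all $y$. In particular $\phi_\nu(d)=(1+o(1))\phi(d)$. For $v\ge0$ we have $\phi_\nu(d+v)\le\phi_\nu(d)(1+v^2/(2\nu))^{-\nu/2}$, and so
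\[
\int_d^\infty(1+y)^5\phi_\nu(y)\,dy\le C(1+d)^5\phi_\nu(d).
\]
For APCS-B, $L_\nu=\int_d^\infty\phi_\nu=\frac12-\int_0^d\phi_\nu$ and $s\,\partial_sL_\nu=d\phi_\nu(d)/2$. For APCS-S, both partial derivatives are divided by the $t$ distribution function at $d$. For AEOC-B,
\[
L_\nu=\sqrt s\int_d^\infty(y-d)\phi_\nu(y)\,dy,\qquad s\,\partial_sL_\nu=\frac{\sqrt s}{2}\cdot\frac{\nu+d^2}{\nu-1}\,\phi_\nu(d).
\]
In all three cases, using the integral over $[0,d]$ for the two PCS losses when $d\le1$, we obtain
\[
\partial_sL_\nu=(1+o(1))k(x,s),\qquad |\nu\,\partial_\nu L_\nu|\le\frac{C(1+d)^5}{\nu}\,s\,\partial_sL_\nu=o(1)\,s\,\partial_sL_\nu .
\]
Now raise the count $N$ of either design in the pair $(i,\hb)$ by one. Then $\log s$ changes by an amount of order $m_i/N^2$. The logarithm of the denominator of $\nu_i$ changes by $O(m_i^3/N^4)$, so $\log\nu_i$ changes by $O(m_i/N^2)$. The effect of $\nu$ on the loss is thus negligible relative to that of $s$. Finally, a relative change of $O(\Lambda^{-3/2})$ in $s$ changes $k$ by a factor $1+o(1)$, because $d^2\le C\Lambda$. So the pair loss falls by $(1+o(1))h(N)k(x_i,s_i)$, uniformly in $i$, where $s_i$ now has its known-variance value.

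\stage{2} Compare $G_\hb$ with $G_j$. Let $w=1/(1+\tilde\ell)$. As in Appendix \ref{a2}, w.h.p.\ at least $cMw$ designs $i\in\mathcal C$ have $\sqrt{N_0}|x_i-x_j|\le w$. They have $s_i=s_j$ and $|d_i-d_j|\le w$, and both $d_i$ and $d_j$ lie in $[\eta/\sqrt2,\tilde\ell+1/\eta]$. Hence $k(x_i,s_i)\ge ck(x_j,s_j)$. All terms of $G_\hb$ are positive by Stage 1, so
\[
G_\hb/G_j\ge cMw(N_0/N_\hb)^2\ge\frac{cM\tilde\ell^4}{(1+\tilde\ell)\Lambda^2}\to\infty .
\]
This contradicts the choice of $j$. \hfill$\square$

\section{Proof of Theorem \ref{ocba}}\label{a4}

We may assume $a\ge1$, and we follow the procedure up to the budget $n=\lfloor M^a\rfloor$. Fix a small $\eta>0$ and let
\[
F=\big\{\sqrt{N_0}\,\hm_1(N_0)\le-(z+4\eta)\hs_1(N_0),\ \ \hs_1(N_0)\ge\eta\big\}.
\]
We show that w.h.p., on $F$, design 1 is never sampled again and never leads. Letting $\eta\to0$ then proves the theorem.

\stage{1} Control the variance estimates. W.h.p.\ the following hold for all $i$ and $N_0\le t\le n$:
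\begin{itemize}
\item $\hs_i(t)\le C\sqrt\Lambda$, and $\hs_i(t)=1+o(1)$ uniformly over $t\ge\Lambda^2$;
\item $\hs_i(t)\ge M^{-2/5}$, and at least $M/2$ designs have $\hs_i(t)\ge c/\Lambda$ for all $t$.
\end{itemize}
With known variance this is trivial. Otherwise the first line follows from chi-squared tail bounds. For the second, $(t-1)\hs_i^2(t)$ is nondecreasing, so $\hs_i(t)\ge\hs_i(N_0)/\Lambda$ for $t\le\Lambda^2$. In addition $\PP(\hs_i(N_0)\le v)\le Cv^3$, because $N_0\ge4$.

\stage{2} Find many persistent designs. Call an inferior design \emph{persistent} if
\[
\mu_i\ge-\eta/\sqrt n,\qquad S_i(t)\ge t/\Lambda\ \text{ for }t\le\Lambda^2,\qquad S_i(t)\ge-z\sqrt t\ \text{ for }t\le n .
\]
At least $cMn^{-\gamma/2}$ designs meet the first condition. By Lemma \ref{lem}(i), Lemma \ref{lem}(iii) and Harris's inequality, each meets the other two with probability at least $c\Lambda^{-1}n^{-\beta(z)}$, independently of the other designs. Since $a(\gamma/2+\beta(z))<1$, w.h.p.\ there are more than $M^\epsilon$ persistent designs, for some fixed $\epsilon>0$. Each satisfies
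\begin{equation}\label{pers}
\hm_i(t)\ge\frac1{2\Lambda}\quad(t\le\Lambda^2),\qquad \hm_i(t)\ge-\frac{z+\eta}{\sqrt t}\quad(t\le n).
\end{equation}
In particular $\ell\ge-C/\Lambda$ throughout. So on $F$, design 1 does not lead while $N_1=N_0$.

\stage{3} Show that the leader must have many samples. Suppose design 1 is sampled again. At the first such time, take $y$ as in \eqref{ea}--\eqref{ec} with $j=1$, so that $y_1=N_0$. On $F$ we have $x_1\ge c$. By \eqref{ea}, $\hs_\hb^2/y_\hb\le\hs_\hb\hs_1/N_0\le C\Lambda$, and hence $D^2\ge c/\Lambda$. All $x_i$ are at most $C\sqrt\Lambda$ by \eqref{env}. So \eqref{eb} gives $y_i/\hs_i\ge c\Lambda^{-3}$ for at least $M/2-1$ challengers. Then \eqref{ea} and \eqref{ec} give
\[
N_\hb\ge y_\hb\ge cM^{-2/5}M^{1/2}\Lambda^{-3}\ge M^{1/11}.
\]
It follows that $\hs_\hb=1+o(1)$ and $\hs_\hb^2/y_\hb=o(1)$. The definition of $F$ and the bound $\ell\ge-C/\Lambda$ now give $D\ge z+3\eta$. The leader is inferior, so \eqref{env} also gives
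\begin{equation}\label{lev}
\ell\le C\sqrt{\Lambda/N_\hb}<1/(2\Lambda).
\end{equation}

\stage{4} Derive a contradiction. By \eqref{pers} and \eqref{lev}, every persistent design has $N_i>\Lambda^2$. Hence $\hs_i=1+o(1)$, and $y_i\le N_i$ by \eqref{ec}. For each persistent challenger, \eqref{eb} and \eqref{pers} give
\[
z+2\eta\le x_i\sqrt{y_i}\le\ell\sqrt{y_i}+z+\eta .
\]
Thus $\ell>0$, and $y_i\ge\eta^2/\ell^2\ge cN_\hb/\Lambda$ by \eqref{lev}. Inserting this into \eqref{ea} yields $N_\hb^2\ge y_\hb^2\ge cM^\epsilon N_\hb^2/\Lambda^2$, which is false for large $M$.

The last claim of the theorem follows because $\beta(z)\to0$ as $z\to\infty$. \hfill$\square$

\section{Proof of Theorem \ref{paired}}\label{a5}

In this appendix, write $\Delta=\Delta_2$ and redefine $\Delta_1=\Delta$. Put
\[
H=\sum_{i=1}^M\Delta_i^{-2}\le2H_*,\qquad R=H\Delta^2\ge1,\qquad g(u)=u^{-2}\big(1+\log(u/\Delta)\big).
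\]
The function $g$ is decreasing on $[\Delta,\infty)$. Note that $m_ix_i^2/2\le d_i^2\le m_ix_i^2$.

\stage{1} Prove part (i). Let $V_i$ be the variable of Lemma \ref{lem}(iv) for the walk $S_i$. Let $\tau_i$ be the last $t$ with $|S_i(t)|\ge\Delta_it/4$, or zero if there is none. Then $\tau_i\le V_i(\Delta_i/4)$. The maximal inequality for exponential martingales gives $\PP(\tau_i\ge t)\le2e^{-t\Delta_i^2/32}$, so $\EE\tau_i^4\le C\Delta^{-6}\Delta_i^{-2}$. By Markov's inequality there is $K=K(p)\ge1$ such that, with probability at least $p$,
\begin{gather*}
\sum_i\big[V_i(\Delta_i/4)+V_1(\Delta_i/2)\big]\le KH,\qquad V_1(\Delta/2)\le K/\Delta^2,\\
V_1(H^{-1/2})\le KH,\qquad \tau_{\max}:=\max_i\tau_i\le K\Delta^{-2}R^{1/4}\le KH .
\end{gather*}
We work on this event. Give design $i$ the quota $T_i=\tau_i+V_1(\Delta_i/2)+K'g(\Delta_i)$, where $K'\ge1$ is large and depends only on $K$. Call a sample from $i$ \emph{cheap} if $N_i\le T_i$ when it is taken. There are at most $\sum_iT_i\le C_pH_*$ cheap samples.

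Consider a round with $\hb\ne1$ and no cheap sample. Its challenger $j$ has $N_j>T_j$ and $J_j\le J_1$. If $\ell\le\mu_1-u$ with $u>0$, then $|S_1(N_1)|\ge uN_1$ and $x_1\le|S_1(N_1)|/N_1$. Therefore
\begin{equation}\label{key}
\ell\le\mu_1-u\quad\Longrightarrow\quad N_je^{d_j^2/3}=e^{J_j/3}\le e^{J_1/3}\le V_1(u).
\end{equation}
Since $N_j>V_1(\Delta_j/2)$, we get $\ell>\mu_1-\Delta_j/2$. If $j\ne1$, then $N_j>\tau_j$ gives $x_j>\Delta_j/4$, and so $d_j^2\ge m_j\Delta_j^2/32$.

\stage{1(i)} Show that $N_\hb\le\tau_\hb$. Otherwise $\ell<\mu_1-3\Delta_\hb/4$. Then $\Delta_j>\Delta_\hb$, and in particular $j\ne1$. Taking $u=\Delta/2$ in \eqref{key} gives $m_je^{m_j\Delta_j^2/96}\le K/\Delta^2$, and hence $m_j\le K'g(\Delta_j)<N_j$. So $m_j=N_\hb<N_j$, and the leader is sampled. That sample is cheap, because $N_\hb\le K'g(\Delta_j)\le K'g(\Delta_\hb)$. This is a contradiction.

A sample of the leader would now be cheap, so the leader is not sampled. Thus
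\begin{equation}\label{small}
\sum_{i\ne\hb}N_i^2\le N_\hb^2\le\tau_{\max}^2 .
\end{equation}

\stage{1(ii)} Show that $\Delta_j^2\le\Delta^2\sqrt R$. Suppose not, so that $j\ne1$. Put $X=\sqrt{N_\hb}\,(\ell-\mu_1)^+$ and $Y=|S_1(N_1)|/\sqrt{N_1}$. Since $N_1\le N_\hb$, we have $d_1\le X+Y$. So
\[
J_1\le5X^2+\tfrac54Y^2+3\log N_1 .
\]
The last two terms add up to at most $\frac54K+3\log(KH)$. This follows from the bound on $V_1(H^{-1/2})$ if $Y^2\ge N_1/H$, and from $N_1\le KH$ otherwise.

If $X>0$, then $S_\hb(N_\hb)\ge\Delta_\hb N_\hb$ and $X\le S_\hb(N_\hb)/\sqrt{N_\hb}$. Hence $N_\hb e^{5X^2/12}\le V_\hb(\Delta_\hb/4)\le KH$. The inequality $N_\hb e^{5X^2/12}\le KH$ also holds if $X=0$. Since $m_j=N_j\le N_\hb$, we obtain
\[
N_j\Delta_j^2/32\le J_1-3\log N_j\le\tfrac54K+15\log(KH/N_j).
\]
Now $N_j\ge\Delta_j^{-2}$, and $H\Delta_j^2=R\Delta_j^2/\Delta^2\le(\Delta_j/\Delta)^6$ by our supposition. So $N_j\le K'g(\Delta_j)$, a contradiction.

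\stage{1(iii)} Count the rounds. At most $R^{3/2}$ designs have $\Delta_i^2\le\Delta^2\sqrt R$, because each contributes at least $\Delta^{-2}R^{-1/2}$ to $H$. Every round with a wrong leader and no cheap sample takes a sample from one of them. At the start of such a round, \eqref{small} and the Cauchy--Schwarz inequality bound their total count by $R^{3/4}\sqrt2\,\tau_{\max}\le\sqrt2KH$. So there are at most $\sqrt2KH$ such rounds.

In all, the leader is wrong in at most $C_pH_*$ rounds. A budget $n$ allows at least $(n-M)/2$ rounds. After enlarging $C_p$, design 1 leads in a majority of them whenever $n\ge C_p(M+H_*)$.

\stage{2} Prove part (ii). Take a static allocation with PCS at least $3/4$, and put $y_i=N_i\Delta_i^2$ for $i\ge2$. Comparing design $i$ with design 1 gives $\Phi(\sqrt{y_i})\ge3/4$, so $y_i\ge0.45$. Conditioning on whether $\hm_1\le\mu_1$ gives
\[
\tfrac34\le\tfrac12+\tfrac12\prod_{i\ge2}\Phi(\sqrt{y_i}),\qquad\text{and so}\qquad\sum_{i\ge2}\Phi(-\sqrt{y_i})\le\log2 .
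\]
There is a universal $C$ with $\Phi(-\sqrt y)\ge e^{-Cy}$ for $y\ge0.45$, so $\sum_{i\ge2}e^{-Cy_i}\le1$. Let $\pi_i$ be probabilities on $\{2,\dots,M\}$ proportional to $\Delta_i^{-2}$. Gibbs' inequality gives
\[
C\sum_{i\ge2}\pi_iy_i\ge\sum_{i\ge2}\pi_i\log(1/\pi_i)\ge2\sum_{i\ge2}\pi_i\log(\Delta_i/\Delta).
\]
Together with $y_i\ge0.45$, this shows $\sum_iN_i\ge cH_*$. Clearly also $\sum_iN_i\ge M$.

\stage{3} Prove part (iii). Letting $p\to1$ in Stage 1 shows that, almost surely, design 1 leads in all but finitely many rounds. Consider the later rounds, and let $Q^2=\sum_{i\ne1}N_i^2$. Then $Q\to\infty$, $Q$ grows by at most one per round, and $N_1$ grows by one exactly when $N_1<Q$. So $|N_1-Q|$ stays bounded.

A challenger sampled finitely often would have a bounded index, while the index of one sampled infinitely often diverges. Hence all counts diverge and all sample means converge. Put $Z_i=\Delta_i^2/(1/N_i+1/N_1)$ and $Z=\min_{i\ne1}Z_i$. Since $Z_i$ is of order $N_i$, we have $J_i=(1+o(1))Z_i$. So $Z_i\le(1+o(1))Z$ whenever $i$ is sampled.

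Let $w$ be the solution of \eqref{opt}, rescaled so that $\Delta_i^2=1/w_i+1/w_1$ for $i\ne1$, and put $\rho_i=N_i/(Zw_i)$. Then
\begin{equation}\label{rho}
\frac1{\rho_iw_i}+\frac1{\rho_1w_1}\le\frac1{w_i}+\frac1{w_1}\quad(i\ne1),\qquad
\rho_1^2w_1^2=(1+o(1))\sum_{i\ne1}\rho_i^2w_i^2 .
\end{equation}
The inequality is an equality up to $o(1)$ when $i$ is sampled. If $\rho_1<1$, it forces $\rho_i>1$ for all $i\ne1$. Since $w_1^2=\sum_{i\ne1}w_i^2$, the second relation then gives $\rho_1\ge1-o(1)$. It follows that $\rho_i\le1+o(1)$ whenever $i$ is sampled. Because $Z$ is nondecreasing, this bound holds in all rounds. The second relation in \eqref{rho} now gives $\rho_1\to1$, and the first gives $\rho_i\to1$ for every $i$. \hfill$\square$

\end{document}
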